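# When Does the Median of CountSketch Concentrate? Vote Symmetry and the Independence of Buckets and Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

CountSketch hashes a vector into $R$ rows of $C$ signed buckets and estimates each coordinate by a **median** over the rows. Pairwise independent hashing gives error $O(\Delta)$, where $\Delta$ is the normalized tail norm of the vector. Minton and Price (2014) proved that **fully random** hashing lowers the typical error to $O(\Delta/\sqrt R)$. We determine how much independence this improvement needs.

Following Kumoi's (2026) analysis of output codes, we read each row as a **vote**, equal to the queried coordinate plus a bias from the other coordinates. The mean needs the bias to balance in its first moment, whereas the median is sensitive to the shape of its distribution. Our main theorem states that with $k$-wise independent buckets and $\ell$-wise independent signs, for fixed $\ell\ge2$, the worst-case error stops decreasing at the **floor**
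$$\Delta\cdot\Theta\!\left(\frac1{\sqrt k}+\frac{\log C}{C^{\lfloor \ell/2\rfloor}}\right).$$
The Minton–Price bound therefore holds for all such hash families if and only if $R=O(k)$ and $R=O(C^{2\lfloor\ell/2\rfloor}/\log^2C)$. The buckets need independence linear in $R$, even with fully random signs. Given such buckets, pairwise independent signs suffice exactly up to $R=\Theta(C^2/\log^2C)$.

## 1 Introduction

CountSketch (Charikar et al., 2004) is a basic linear sketch for frequency estimation and sparse recovery. Each row sends every coordinate of $x\in\mathbb R^n$ to one of $C$ buckets, multiplies it by a random sign, and stores the bucket totals. The estimate $\hat x_i$ is the median of the $R$ signed totals that contain coordinate $i$.

Let $\Delta=\|x_{\rm tail}\|_2/\sqrt C$, where $x_{\rm tail}$ omits the $C$ coordinates of largest magnitude. For fully random hash functions, Minton and Price (2014, Theorem 4.1) proved
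$$\Pr\bigl[|\hat x_i-x_i|>\alpha\Delta\bigr]\le 2e^{-c\alpha^2R}\qquad(0<\alpha\le1),\tag{1}$$
with an absolute constant $c>0$. The original sketch uses pairwise independence, and fully random functions take more space than the sketch itself. Which degree of independence guarantees (1)? We prove the following.

> *The buckets must be $\Omega(R)$-wise independent, however random the signs are. Once they are, pairwise independent signs suffice if and only if $R=O(C^2/\log^2C)$, and every two further degrees of sign independence multiply this limit by $C^2$. Beyond these limits, there are hash families and inputs on which further rows do not bring the error below a fixed floor.*

### 1.1 Contributions

Our starting point is an idea of Kumoi (2026). A decoder for an output code aggregates votes of the form signal plus background bias. A linear rule is exact when the biases average to zero, but a nonlinear rule can require them to be symmetric, and this symmetry is very restrictive. The rows of CountSketch are votes of the same form (Section 3). We obtain three results.

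First, exact symmetry, on which the proof of (1) rests, forces the signs within every bucket to be fully random up to a global sign (Proposition 2). That proof therefore does not extend to short seeds.

Second, we bound the loss caused by limited independence. Inequality (1) holds for every $\alpha$ above a constant multiple of $k^{-1/2}+C^{-\lfloor\ell/2\rfloor}\log C$, for all real inputs and with no additive failure probability (Theorem 1).

Third, both terms are attained, including the logarithm. The first comes from a parity obstruction in the buckets (Proposition 3). The second comes from skew in the signs, accumulated over many frequencies (Proposition 4).

### 1.2 Relation to prior work

**Fully random hashing.** Minton and Price (2014) list full randomness as a limitation of their analysis, and expect bounded independence to suffice for inputs with enough entropy. Pagh and Thorup (2022) extend (1) to a private sketch and ask for explicit, space-efficient hash classes. Larsen et al. (2021) and Bulanek et al. (2026) bound moments and correlations of medians of a few rows, which is a different question from the $1/\sqrt R$ gain.

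**Special generators.** Jayaram and Woodruff (2018) derandomize a modified sketch with a generator for halfspaces. Kacham et al. (2023) derandomize the standard sketch for integer inputs, with an additive failure probability, using $O(RC+\log n)$ words and $O(R\log n)$ update time. These results concern particular generators. We ask what independence alone guarantees, as Pătraşcu and Thorup (2016) did for linear probing. We know of no earlier determination of the independence needed for (1).

**Votes and symmetry.** We take three things from Kumoi (2026): the vote decomposition, the argument that local symmetries generate a full group, and the skewed bias of a closed triple in a Hadamard code. That paper does not consider sketching.

**Tools.** Bounded independence fools halfspaces over uniform signs (Diakonikolas et al., 2010). Taylor expansion of band-limited test functions is the FT-mollification method of Kane et al. (2010), and band-limited majorants go back to Beurling and Selberg (see Vaaler, 1985). Our use of nonnegative Fourier transforms follows Minton and Price. That noise strengthens bounded independence is the theme of Haramaty et al. (2018), and here the buckets supply the noise. We also use the dyadic argument of the Rademacher–Menshov theorem, the moment-problem view of independence (Benjamini et al., 2012), and power-sum constructions in the style of Alon et al. (1986).

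Section 2 fixes notation, Section 3 introduces the votes, and Section 4 recalls the mean. Section 5 proves the main theorem, using two constructions given in Section 6. Sections 7 and 8 discuss the results. The appendices prove three analytic lemmas.

## 2 Preliminaries

### 2.1 The sketch

Let $C\ge2$, let $R$ be odd, and put $q=1/C$. Row $r$ has a bucket function $h_r:[n]\to[C]$ and a sign function $s_r:[n]\to\{\pm1\}$. The estimate is
$$\hat x_i=\operatorname*{median}_{1\le r\le R}\ s_r(i)\sum_{j:\,h_r(j)=h_r(i)}s_r(j)x_j .$$
Logarithms are natural unless a base is shown, and $\mathrm i$ is the imaginary unit.

### 2.2 The hash families studied

A random function is **$k$-wise independent** if its values at any $k$ or fewer distinct points are independent and uniform.

**Definition 1 (Scheme and floor).** Let $k,\ell\ge2$. In a **$(k,\ell)$-scheme**, the rows are independent copies of a pair $(h,s)$, where $h$ is $k$-wise independent, $s$ is $\ell$-wise independent, and $h$ is independent of $s$. With $m=\lfloor\ell/2\rfloor$, the **floor** is
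$$\phi=k^{-1/2}+C^{-m}\log C .$$
One of $k,\ell$ may be $\infty$, meaning fully random, and its term in $\phi$ is then omitted.

**Table 1.** Consequences of Theorem 1, in the worst case over schemes and inputs.

| Buckets | Signs | Order of the floor | (1) is guaranteed exactly when |
|---|---|---|---|
| pairwise | fully random | $1$ | $R=O(1)$ |
| $k$-wise | fully random | $k^{-1/2}$ | $R=O(k)$ |
| fully random | 2- or 3-wise | $(\log C)/C$ | $R=O(C^2/\log^2C)$ |
| fully random | 4- or 5-wise | $(\log C)/C^2$ | $R=O(C^4/\log^2C)$ |

## 3 Point Queries as Samples of Votes

Fix a coordinate $i$ and one row $(h,s)$.

**Definition 2 (Vote, collision, agreement sign).** The **vote** of the row is $s(i)\sum_{j:h(j)=h(i)}s(j)x_j$. For $j\ne i$, the **collision indicator** is $\delta_j=\mathbf 1[h(j)=h(i)]$ and the **agreement sign** is $\tau_j=s(i)s(j)$.

**Lemma 1 (Vote decomposition).** The vote equals $x_i+Z$, where
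$$Z=\sum_{j\ne i}x_j\tau_j\delta_j .$$
In a $(k,\ell)$-scheme, the $\delta_j$ are $(k-1)$-wise independent Bernoulli$(q)$ variables and $\tau$ is $2m$-wise independent. Conversely, every $2m$-wise independent $\tau$ arises from a $(2m+1)$-wise independent sign function.

*Proof.* The formula is immediate, and the claim on $\delta$ follows by conditioning on $h(i)$. A nonempty product of at most $2m$ agreement signs is a nonempty product of at most $2m$ distinct values of $s$, so it has mean zero.

For the converse, take $s(i)$ uniform and independent of $\tau$, and set $s(j)=s(i)\tau_j$. A product of an odd number of values of $s$ has mean zero because of the factor $s(i)$. A nonempty product of an even number, at most $2m$, is a nonempty product of at most $2m$ agreement signs. ∎

Thus $\hat x_i-x_i$ is the median of $R$ independent copies of the **bias** $Z$.

## 4 The Mean: First-Moment Balance Is Enough

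We record the standard facts about the mean for comparison.

**Proposition 1 (Mean estimator; Charikar et al., 2004).** In every $(2,2)$-scheme, the mean of the votes is unbiased and has variance at most $\|x\|_2^2/(RC)$.

*Proof.* The $\tau_j$ are centered, orthonormal, and independent of $\delta$. Hence $\mathbb EZ=0$ and $\mathbb EZ^2=q\sum_{j\ne i}x_j^2$. ∎

The mean gains the factor $1/\sqrt R$ from pairwise independence, but its error involves the whole norm of $x$. The median replaces this by the tail norm.

## 5 The Median: The Main Theorem

### 5.1 Exact balance and pair structure

Call $(\tau_j\delta_j)_{j\ne i}\in\{0,\pm1\}^{n-1}$ the **pattern** at $i$. Adapting Kumoi's term, we say that a row has **pair structure** if, at every $i$, each pattern is exactly as likely as its negative.

**Proposition 2 (Exact balance).** For independent $h$ and $s$, the following are equivalent:

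1. $\Pr[Z>0]=\Pr[Z<0]$ for all $x$ and $i$.
2. The row has pair structure.
3. For every set $B$ that is a bucket with positive probability, $s|_B$ is uniform on $\{\pm1\}^B$ modulo a global sign.

In that case $s$ takes at least $2^{n/C-1}$ different values.

*Proof.* Clearly 2 implies 1. Assume 1, and let $\pi$ be the law of the pattern, so that $\sum_w\pi(w)\operatorname{sgn}\langle x,w\rangle=0$ for all $x$. Fix a nonzero pattern $v$. The only patterns proportional to $v$ are $0$ and $\pm v$, so some $x_0$ is orthogonal to these and to no other pattern. Subtracting the identities at $x_0\pm\epsilon v$, for small $\epsilon$, gives $\pi(v)=\pi(-v)$.

Given that $B\ni i$ is a bucket, the pattern at $i$ encodes $s|_B$ modulo a global sign. Negating the pattern corresponds to flipping $s(i)$. So 2 says that, for each $B$, this law is invariant under every single flip. Single flips generate all sign changes, so 2 is equivalent to 3. Finally, some bucket has at least $n/C$ elements. ∎

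### 5.2 Approximate balance and the main theorem

**Theorem 1 (Main theorem).** There is an absolute constant $c>0$, and there are constants $L,c'>0$ depending only on $\ell$, with the following properties.

**(a)** For every $(k,\ell)$-scheme, all $n,x,i,R$, and all $\alpha$ with $L\phi\le\alpha\le1$,
$$\Pr\bigl[|\hat x_i-x_i|>\alpha\Delta\bigr]\le2e^{-c\alpha^2R}.$$

**(b)** For all $k$ and $C$, there are a dimension $n$, a $(k,\ell)$-scheme, a coordinate $i$, and an input $x$ with $\Delta>0$ such that, for every $R$,
$$\Pr\bigl[|\hat x_i-x_i|>c'\phi\Delta\bigr]\ge\tfrac12 .$$

**(c)** Fix $\ell$ and any set of parameter triples $(R,C,k)$. Inequality (1) holds with a common constant, for all schemes and inputs with these parameters, if and only if $R=O(k)$ and $R=O(C^{2m}/\log^2C)$ on that set.

We prove (a) by replacing first the buckets and then the signs with fully random ones. Write $Z^\circ$ for the bias after the first replacement and $Z^*$ for the bias after both. Fix $\alpha\in(0,1]$ and any $\theta>0$ with $\theta\ge\Delta$.

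The comparison uses one test function. Its odd part cancels under pair structure, and its even part rewards mass near zero.

**Lemma 2 (Test function).** There are absolute constants $A\ge2$, $M\ge1$, $c_1>0$ and a fixed smooth function $F$ such that:

1. $F\ge0$ on $\mathbb R$, and $F\ge1$ on $[A,\infty)$.
2. $|F^{(u)}|\le2^uM$ for all $u\ge0$. Moreover, $F'$ is integrable, and $F'(z)=\int_{-2}^2\psi(\xi)e^{\mathrm i\xi z}d\xi$ for a bounded $\psi$.
3. With $\gamma=\alpha\theta/A$, we have $\mathbb EF(Z^*/\gamma)\le\frac12-c_1\alpha$.

**Lemma 3 (Replacing the buckets).**
$$|\mathbb EF(Z/\gamma)-\mathbb EF(Z^\circ/\gamma)|\le16M\,2^{-k/2}e^{104A^2/\alpha^2}.$$

**Lemma 4 (Replacing the signs).** With an absolute implied constant,
$$|\mathbb EF(Z^\circ/\gamma)-\mathbb EF(Z^*/\gamma)|=O\!\left(\frac{m\log C+\log(1/\alpha)}{(C-1)^m}\right).$$

The lemmas are proved in Appendices A–C. When $k$ or $\ell$ is infinite, the corresponding difference is zero.

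*Proof of Theorem 1.* (a) Let $L\ge2$ and $\alpha\ge L\phi$. Then $k\ge L^2/\alpha^2$, so the bound in Lemma 3 is at most $c_1\alpha/4$ when $L$ is large.

For finite $\ell$ we also have $\alpha\ge LC^{-m}\log C\ge C^{-m}$, so $\log(1/\alpha)\le m\log C$. The bound in Lemma 4 is then $O(m2^mC^{-m}\log C)$. This is at most $c_1\alpha/4$ when $L$ is large in terms of $m$. By Lemma 2,
$$\Pr[Z\ge\alpha\theta]\le\mathbb EF(Z/\gamma)\le\tfrac12-\tfrac12c_1\alpha .$$
The median bias exceeds $\alpha\theta$ only if at least half of the row biases do. By Hoeffding's inequality, this has probability at most $e^{-c_1^2\alpha^2R/2}$. The same argument for $-x$ gives the other tail. Take $\theta=\Delta$, or let $\theta\downarrow0$ if $\Delta=0$.

(b) Apply Proposition 3 or Proposition 4 below, according to which term of $\phi$ is larger. We may take $c'\le1/2$, so that $c'\phi\le1$.

(c) The two conditions together say that $\phi^2R$ is bounded. Suppose $\phi^2R\le K$. Part (a) covers $\alpha\ge L\phi$. For smaller $\alpha$, the right side of (1) is at least $1$ once its constant is at most $(\log2)/(L^2K)$.

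Conversely, apply (1) at $\alpha=c'\phi$ to the example in (b). Its right side must be at least $1/2$, which bounds $\phi^2R$. ∎

### 5.3 Application to hash families

**Corollary 1 (Polynomial hashing).** Let $R\le C\le n$, with $C$ a power of two. Take the buckets from random polynomials of degree at most $R$ over a binary field with $\Theta(n)$ elements, and take pairwise independent signs. Then (1) holds for every real input, and the hash functions fit in $O(RC)$ words of $O(\log n)$ bits.

*Proof.* This is an $(R+1,2)$-scheme described by $O(R^2)$ words, and $R\le C=O(C^2/\log^2C)$. ∎

**Remark 1 (Growing sign independence).** Lemma 4 is uniform in $m$. If $C\ge3$, $C^m\ge R^4$ and $\alpha\ge R^{-1/2}$, its bound is $O((1+\log R)/R)$. The proof above then gives (1) with $k\ge R$ and $\ell=O(1+\log R/\log C)$.

## 6 Parity and Skew: How Large the Floor Can Be

Kumoi's Hadamard example already defeats a standard hash family. Let $C$ be a power of two, index $n=4C$ coordinates by a vector space over $\mathbb F_2$, and let $x$ be all ones. Take $h$ to be a random affine map and $s(j)=(-1)^{\langle a,j\rangle+b}$ with $a,b$ uniform. This is a $(3,3)$-scheme.

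The bucket of $i$ is $i+V$ for a subspace $V$ of dimension at least two. The vote is $\sum_{v\in V}(-1)^{\langle a,v\rangle}$, which vanishes with probability at least $3/4$. So $\hat x_i=0$ with probability at least $1-e^{-R/8}$, although $x_i=1$ and $\Delta=\sqrt3$.

We now give obstructions for every degree of independence, one for each hash function.

### 6.1 Buckets: an odd number of collisions

Minton and Price observed that a sum of an odd number of signs has no mass near zero. We force this situation in every row.

**Proposition 3 (Parity obstruction).** Let $n=7kC+1$ and let $x$ be all ones. There is a $k$-wise independent $h$ under which $i$ always collides with an odd number of coordinates. Hence, for any signs, $|\hat x_i-x_i|\ge\Delta/\sqrt{7k}$ with probability one.

*Proof.* Put $N=7kC$, and let $T\sim\mathrm{Bin}(N,q)$ have mass function $\mu$. We construct a law $\nu$ on the odd integers in $[0,N]$ with the same first $k$ moments.

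Let $L_0,\dots,L_k$ be the Lagrange basis polynomials for the nodes $t_a=2a+1$. Set
$$w_a=\mathbb E[(-1)^TL_a(T)],\qquad \nu(t)=(1-(-1)^t)\mu(t)+\sum_{a=0}^kw_a\mathbf 1[t=t_a].$$
For $\deg P\le k$, interpolation gives $\sum_aw_aP(t_a)=\mathbb E[(-1)^TP(T)]$. Therefore $\sum_t\nu(t)P(t)=\mathbb EP(T)$. It remains to show that $\nu\ge0$.

For $0\le t\le k$,
$$|L_a(t)|\le\frac{(2k+1)^k}{2^ka!\,(k-a)!}\le\binom ka\frac{(k+1)^k}{k!}\le(2e)^k .$$
In the Newton expansion $L_a(t)=\sum_{u\le k}b_u\binom tu$, the finite differences thus satisfy $|b_u|\le2^u(2e)^k$. Also,
$$\mathbb E\Bigl[(-1)^T\binom Tu\Bigr]=\binom Nu(-q)^u(1-2q)^{N-u}.$$
Using $0\le1-2q\le(1-q)^2$ and $Nq=7k$, we obtain
$$|w_a|\le(2e)^k(1-q)^{2N-2k}\sum_{u\le k}\frac{(14k)^u}{u!}\le(28e^2)^ke^{-6k}(1-q)^N\le\mu(0).$$
The function $\mu$ is nondecreasing on $[0,7k]$, so $|w_a|\le\mu(t_a)$. Hence $\nu\ge0$.

Now choose $h(i)$ uniformly. Independently, draw $t$ from $\nu$ and place a uniformly random set of $t$ other coordinates in bucket $h(i)$. Send each remaining coordinate independently to a uniformly random other bucket.

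Any $u\le k$ given coordinates all collide with $i$ with probability $\mathbb E_\nu\binom tu/\binom Nu=q^u$. So the $\delta_j$ are $k$-wise independent Bernoulli$(q)$ variables, independent of $h(i)$. It follows that $h$ is $k$-wise independent.

Every row has an odd integer bias, so the median bias is odd. Finally, $\Delta^2=(n-C)/C\le7k$. ∎

### 6.2 Signs: skew at many frequencies

Let $d=2m+1$ and $t=(\sigma_1+\dots+\sigma_d)/d$. We call the law of $t$ **symmetric** if the signs $\sigma_l$ are independent and uniform, and **skewed** if they are conditioned on $\prod_l\sigma_l=(-1)^m$. The two laws have the same first $2m$ moments. Under the skewed law, the signs have density $1+(-1)^m\prod_l\sigma_l$, which gives
$$\mathbb E\sin(tU)=\sin^d(U/d)\qquad(U\in\mathbb R).\tag{2}$$
For $m=1$ this is, up to sign and scale, the bias of Kumoi's closed triple. We plant one copy of it at each of many frequencies. Their contributions form a harmonic sum.

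**Proposition 4 (Skew obstruction).** For every $m\ge1$ there is $c_m>0$ with the following property. For every $C\ge2$ there are a $(2m+1)$-wise independent sign function, a coordinate $i$, and an input with $\Delta>0$ such that, with fully random buckets and for every $R$,
$$\Pr\bigl[\hat x_i-x_i\ge c_m\Delta\,C^{-m}\log C\bigr]\ge\tfrac12 .$$

*Proof.* By Lemma 1 it suffices to construct $2m$-wise independent agreement signs. In Steps 1–3 we assume that $C$ is large in terms of $m$. Choose a prime $N\in[C/2,C]$.

**Step 1 (the signs).** Choose $P(a)=w_1a+\dots+w_ma^m$ uniformly over $\mathbb F_N$, and independently choose $u$ uniformly in $\mathbb Z_d$. For $1\le a<N$ put
$$\mu_a=\Bigl(1-\frac aN\Bigr)\sin\Bigl(2\pi\Bigl(\frac{P(a)}N+\frac ud\Bigr)\Bigr).$$
Call $(P,u)$ *special* if $u=0$ and $P(a)=wa$ for an integer $w\in[N^{1/4},N^{1/2}]$. Draw $t$ from the skewed law if $(P,u)$ is special, and from the symmetric law otherwise. Given $(P,u,t)$, let the $\tau_a$ be independent signs with means $t\mu_a$.

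Let $1\le|S|\le2m$. The conditional moment of $t$ of order $|S|$ does not depend on $(P,u)$. Hence $\mathbb E\prod_{a\in S}\tau_a$ is a multiple of $\mathbb E\prod_{a\in S}\mu_a$. Expand the sines into exponentials, indexed by $\epsilon\in\{\pm1\}^S$. A term has nonzero mean only if
$$\sum_a\epsilon_a\equiv0\pmod d,\qquad\sum_a\epsilon_aa^j\equiv0\pmod N\quad(1\le j\le m).$$
Since $|S|<d$, the first condition splits $S$ into two disjoint sets of equal size at most $m$. The second gives these sets the same first $m$ power sums in $\mathbb F_N$. By Newton's identities they are equal, a contradiction. So $\tau$ is $2m$-wise independent.

**Step 2 (the imbalance).** Let $Y=\sum_{a=1}^{N-1}a\tau_a\delta_a$ and $\eta=\mathbb E\operatorname{sgn}Y$. Given a nonspecial $(P,u)$, the variable $Y$ is symmetric. Therefore
$$\eta=\frac1{dN^m}\sum_{N^{1/4}\le w\le N^{1/2}}J(w),$$
where $J(w)$ is the conditional mean of $\operatorname{sgn}Y$ for the special pair indexed by $w$. For integers $y$,
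$$\operatorname{sgn}y=\frac1\pi\int_0^\pi\cot(\xi/2)\sin(\xi y)\,d\xi.\tag{3}$$

Fix $w$ and put $\omega=2\pi w/N$. Given $t$, the characteristic function of $Y$ is $\prod_a(g_a+\mathrm i\beta_a)$, where
$$g_a=1-q+q\cos\xi a,\qquad\beta_a=tq\mu_a\sin\xi a .$$
Both $g_a+\mathrm i\beta_a$ and $g_ae^{\mathrm i\beta_a}$ lie in the unit disk, and they differ by at most $3q|\beta_a|$. Also $\sum_a|\beta_a|\le\min(1,N\xi)$. The product is therefore within $3q\min(1,N\xi)$ of $g(\xi)e^{\mathrm itU(\xi)}$, where
$$g(\xi)=\prod_ag_a\in[\tfrac1{16},1],\qquad U(\xi)=q\sum_a\mu_a\sin\xi a .$$
Since $\int_0^\pi\cot(\xi/2)\min(1,N\xi)\,d\xi=O(\log N)$, equations (2) and (3) give
$$J(w)=\frac1\pi\int_0^\pi\cot(\xi/2)\,g(\xi)\sin^d\!\bigl(U(\xi)/d\bigr)\,d\xi+O\Bigl(\frac{\log N}N\Bigr).\tag{4}$$

Let
$$K(\xi)=\sum_{|a|<N}\Bigl(1-\frac{|a|}N\Bigr)\cos a\xi=\frac{\sin^2(N\xi/2)}{N\sin^2(\xi/2)}$$
be the Fejér kernel. Then $U(\xi)=\frac q4[K(\xi-\omega)-K(\xi+\omega)]$. On $[0,\pi]$ we have $K(\xi+\omega)\le N/(4w^2)$ and $|U|\le\min(1,N\xi)$.

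Where $U<0$, it follows that $|U|\le w^{-2}$, and hence $|\sin^d(U/d)|\le w^{-4}\min(1,N\xi)$. As $w^{-4}\le1/N$, the negative part of the integral in (4) is $O((\log N)/N)$.

On the window $|\xi-\omega|\le1/N$ we have $K(\xi-\omega)\ge N/2$, so $U\ge1/32$. There also $\cot(\xi/2)\ge1/(2\omega)$. The window thus contributes $\Omega_m(1/w)$, which dominates the error terms because $w\le\sqrt N$. Summing over $w$ gives
$$\eta=\Omega_m(C^{-m}\log C).$$

**Step 3 (from imbalance to error).** Let $Q$ be a large integer. Put $x_i=0$ and $x_a=2CQa$ for $1\le a<N$, where $i$ is a separate coordinate. Add $CQ$ coordinates equal to $1$, with fresh independent agreement signs. Then $0<\Delta\le\sqrt Q$, and $Z=2CQY+G$ with $G$ independent of $Y$ and $|G|\le CQ$.

As $Q\to\infty$, the law of $G/\sqrt Q$ tends to the standard normal law, whose density is below $1/2$. For large $Q$ we thus have $\Pr[G\ge\eta\sqrt Q]\ge(1-\eta)/2$, and
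$$\Pr[Z\ge\eta\sqrt Q]\ge\Pr[Y>0]+\frac{1-\eta}2\Pr[Y=0]\ge\frac{1+\eta}2-\frac\eta2=\frac12 .$$
The median of an odd number of independent copies of $Z$ satisfies the same inequality.

**Step 4 (small $C$).** Only finitely many $C$ remain, so any positive lower bound for each is enough. Take $d$ agreement signs, uniform subject to having product $(-1)^m$, and let $Y=\sum_{a=1}^d\tau_a\delta_a$. By (3),
$$\mathbb E\operatorname{sgn}Y=\frac{q^d}\pi\int_0^\pi\cot(\xi/2)\sin^d\xi\,d\xi>0.$$
Give these coordinates the value $2CQ$ and pad as in Step 3. With probability at least $1/2$, the error is at least a positive multiple of $\Delta$ that depends only on $m$ and $C$. ∎

## 7 Discussion

### 7.1 Which hash function needs the randomness?

The need for full randomness has been attributed to the signs, since they make the votes symmetric (Pagh and Thorup, 2022; Kacham et al., 2023). Proposition 2 confirms this for exact symmetry.

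For the bound (1), the buckets are the more demanding function. Random buckets expose only a $1/C$ fraction of the signs to each vote, and this suppresses their dependence. For example, when $R=\Theta(\log n)$ and $C\ge\log n$, the original pairwise independent signs suffice. The buckets then need $\Theta(\log n)$-wise independence.

### 7.2 Limitations and future work

The lower bounds concern the worst family with a given degree of independence, in a sufficiently large dimension. Particular families can do better, as the generator of Kacham et al. shows. The constants in Theorem 1 depend on $\ell$, and for growing $\ell$ we give only the sufficient condition of Remark 1. We treat single coordinates, and do not determine the independence needed for the high-probability set estimates of Minton and Price.

## 8 Conclusion

Under limited independence, the median of CountSketch improves at the rate $1/\sqrt R$ until it reaches a floor. For fixed $\ell$, the worst-case floor has order $\Delta(k^{-1/2}+C^{-\lfloor\ell/2\rfloor}\log C)$. The first term arises because dependent buckets can remove all bias mass near zero. The second arises because dependent signs can skew the votes. These two terms determine exactly when independence guarantees the Minton–Price bound.

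## Appendix A. Proof of Lemma 2

Throughout the appendices, $H$ is the set of the $C$ largest coordinates, with $i$ removed if present, and $\bar H$ is the set of the other coordinates $j\ne i$. A subscript on a bias restricts its sum to that set. Thus $|H|\le C$ and $q\sum_{j\in\bar H}x_j^2\le\theta^2$.

**Construction.** Define
$$\kappa(z)=\int_0^1(1-\xi)^2\cos(\xi z)\,d\xi=\frac{2(z-\sin z)}{z^3}.$$
This function is even, $0<\kappa\le1/3$, and $\kappa(z)\sim2/z^2$ at infinity. Put
$$\kappa_1(z)=\kappa(z)-\tfrac18\kappa(z/4)=\int_0^1\bigl[(1-\xi)^2-\tfrac12(1-4\xi)_+^2\bigr]\cos(\xi z)\,d\xi .$$
The weight in brackets is at least $\frac12(1-\xi)^2$, while $\kappa_1(z)\sim-2/z^2$. Finally, let
$$\Phi(z)=\int_{-\infty}^z\kappa^2\Big/\int_{-\infty}^\infty\kappa^2 .$$
Then $\Phi$ is positive and increasing, $\Phi(z)+\Phi(-z)=1$, and $1-\Phi(z)=O(z^{-3})$ as $z\to\infty$.

Choose $A_0$ so that $\kappa_1(z)\le-1/z^2$ for $|z|\ge A_0$. Set $\lambda=\Phi(-A_0)$ and
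$$F=\Phi-\lambda\kappa_1 .$$

**Property 1.** For $|z|\le A_0$ we have $F\ge\lambda-\lambda/3>0$. For $|z|\ge A_0$ we have $F\ge\Phi+\lambda/z^2$. This is positive, and it is at least $1$ for all $z$ beyond some $A\ge2$.

**Property 2.** Both $\kappa^2$ and $\kappa_1'$ are integrable, and both are Fourier integrals of bounded functions supported in $[-2,2]$. This gives the representation of $F'$. The function $F$ is bounded, and differentiating under the integral bounds its derivatives.

**Property 3.** The characteristic function of $Z^*$ is $\prod_j(1-q+q\cos\xi x_j)$. Each factor is nonnegative because $q\le1/2$. Hence $\mathbb E\kappa_1(Z^*/\gamma)\ge\frac12\mathbb E\kappa(Z^*/\gamma)$. By symmetry, $\mathbb E\Phi(Z^*/\gamma)=\frac12$.

With probability at least $(1-1/C)^C\ge1/4$, no coordinate of $H$ collides with $i$. This event is independent of $Z^*_{\bar H}$. Since $\kappa\ge0$,
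$$\mathbb E\kappa(Z^*/\gamma)\ge\frac14\int_0^1(1-\xi)^2\,\mathbb E\cos(\xi Z^*_{\bar H}/\gamma)\,d\xi .$$
The integrand is nonnegative. For $\xi\le\gamma/\theta=\alpha/A\le1/2$, the expectation in it is at least $1-\xi^2\theta^2/(2\gamma^2)\ge1/2$. The integral is therefore at least $\alpha/(8A)$. Property 3 follows with $c_1=\lambda/(64A)$. ∎

## Appendix B. Proof of Lemma 3

Condition on the signs and put $y_j=x_j\tau_j/\gamma$, so that $Z/\gamma=\sum_jy_j\delta_j$. Let
$$\Lambda=q\sum_j\min(y_j^2,1)\le1+\theta^2/\gamma^2\le2A^2/\alpha^2 .$$
Call $j$ *large* if $|y_j|>1$, and *small* otherwise. There are at most $\Lambda/q$ large indices.

Let $d$ be the largest even integer with $2d\le k-1$. Then $d\ge k/2-2$, and the $\delta_j$ are $2d$-wise independent. The lemma is trivial if $d=0$, so assume $d\ge2$. Write $\mathbb E^\circ$ for expectation under independent $\delta_j$.

**Step 1 (small indices).** Let $W=\sum_{j\text{ small}}y_j(\delta_j-q)$ and fix $z\in\mathbb R$. The value $F(z+W)$ differs from its Taylor polynomial in $W$ of degree $d-1$ by at most $M(2W)^d/d!$. Both this polynomial and this bound have expectations determined by $d$-wise independence.

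For $|y|\le1$,
$$\mathbb E^\circ e^{4y(\delta_j-q)}\le\exp\bigl(q(e^{4y}-1-4y)\bigr)\le e^{50qy^2}.$$
Consequently $\mathbb E^\circ(2W)^d/d!\le2^{-d}\,\mathbb E^\circ\cosh4W\le2^{-d}e^{50\Lambda}$. Whenever the small indicators are $d$-wise independent Bernoulli$(q)$ variables, we get
$$|\mathbb EF(z+W)-\mathbb E^\circ F(z+W)|\le2M2^{-d}e^{50\Lambda}.\tag{5}$$

**Step 2 (large indices).** Let $B$ be the set of large indices that collide with $i$. For any set $U$ of large indices, define
$$f_U=F\Bigl(\sum_{j\in U}y_j+\sum_{j\text{ small}}y_j\delta_j\Bigr),\qquad g_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}f_V .$$
By inclusion–exclusion, $F(Z/\gamma)=f_B=\sum_{U\subseteq B}g_U$. Let $\tilde f$ be this sum restricted to $|U|<d$.

If $|B|<d$, then $\tilde f=f_B$. Otherwise we use $|g_U|\le2^{|U|}M$ and $\binom{|B|}u\le\binom{|B|}d\binom du$ for $u\le d$. In both cases,
$$|f_B-\tilde f|\le3^dM\binom{|B|}d .$$
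Under either distribution, the right side has expectation at most $M(3\Lambda)^d/d!\le M2^{-d}e^{6\Lambda}$.

For $|U|<d$, the event $U\subseteq B$ has probability $q^{|U|}$. Given this event, the small indicators are still $d$-wise independent Bernoulli$(q)$ variables. Applying (5) to each $f_V$ yields
$$|\mathbb E\tilde f-\mathbb E^\circ\tilde f|\le2M2^{-d}e^{50\Lambda}\sum_U(2q)^{|U|}\le2M2^{-d}e^{52\Lambda}.$$
The total difference is at most $4M2^{-d}e^{52\Lambda}$. Substitute the bounds on $d$ and $\Lambda$, and average over the signs. ∎

## Appendix C. Proof of Lemma 4

Here the $\delta_j$ are independent and $\tau$ is $2m$-wise independent. Put $p=q/(1-q)=1/(C-1)$. We pass through the intermediate variable $Z'=Z^\circ_H+Z^*_{\bar H}$, whose two summands are independent.

**Step 1 (one frequency).** We claim that for every index set $J$ and every real $\xi$,
$$\bigl|\mathbb Ee^{\mathrm i\xi Z_J^\circ}-\mathbb Ee^{\mathrm i\xi Z_J^*}\bigr|\le2p^m.\tag{6}$$
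Write $1-q+qe^{\mathrm i\xi x_j}=r_je^{\mathrm i\vartheta_j}$ with $0\le r_j\le1$ and $|\vartheta_j|\le\pi/2$. If some $r_j$ with $j\in J$ vanishes, both expectations are zero. Otherwise, the law of cosines and the weighted AM–GM inequality give
$$e^{-\vartheta_j^2/2}\ge\cos\vartheta_j=\frac{1+p}2\,r_j+\frac{1-p}2\,r_j^{-1}\ge r_j^{\,p}.$$
With $v=-\sum_{j\in J}\log r_j\ge0$, this implies $\frac12\sum_{j\in J}\vartheta_j^2\le pv$.

Given $\tau$, the characteristic function of $Z_J^\circ$ is $e^{-v}e^{\mathrm i\Theta}$, where $\Theta=\sum_{j\in J}\tau_j\vartheta_j$. The first $2m$ moments of $\Theta$ are the same as for independent signs. In particular,
$$\frac{\mathbb E\Theta^{2m}}{(2m)!}\le\frac{(\frac12\sum_j\vartheta_j^2)^m}{m!}\le\frac{(pv)^m}{m!}.$$
Expanding $e^{\mathrm i\Theta}$ to degree $2m-1$ bounds the left side of (6) by $2e^{-v}(pv)^m/m!\le2p^m$.

**Step 2 (the tail).** Let $D(\xi)=\mathbb Ee^{\mathrm i\xi Z^\circ}-\mathbb Ee^{\mathrm i\xi Z'}$. Apply (6) to the set of all indices and to $H$. This gives $|D(\xi)|\le4p^m$. Both $Z^\circ_{\bar H}$ and $Z^*_{\bar H}$ have second moment at most $\theta^2$, so also $|D(\xi)|\le2|\xi|\theta$.

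By Lemma 2,
$$F(b)-F(a)=\int_{-2}^2\psi(\xi)\frac{e^{\mathrm i\xi b}-e^{\mathrm i\xi a}}{\mathrm i\xi}\,d\xi .$$
Since $\theta/\gamma=A/\alpha$, it follows that
$$|\mathbb EF(Z^\circ/\gamma)-\mathbb EF(Z'/\gamma)|=O\Bigl(\int_0^2\min\Bigl(p^m,\frac{A\xi}\alpha\Bigr)\frac{d\xi}\xi\Bigr)=O\bigl(p^m(m\log C+\log(1/\alpha))\bigr).\tag{7}$$

The coordinates in $H$ may span arbitrarily many scales, so they need a different argument.

**Step 3 (a bilinear bound).** Let $(X_a)_{a\le N_1}$ and $(Y_b)_{b\le N_2}$ be two orthonormal families of random variables, possibly dependent on each other. For any real numbers $u_a,v_b$,
$$\mathbb E\Bigl|\sum_{a,b}X_aY_b\,\mathbf 1[u_a\le v_b]\Bigr|\le(1+\log_2N_1)\sqrt{N_1N_2}.\tag{8}$$
To see this, sort the $u_a$. For each $b$, the set $\{a:u_a\le v_b\}$ is an initial segment. It is a disjoint union of dyadic intervals, at most one of each length.

Fix a length, and let $J_I$ be the set of $b$ that use the interval $I$ of that length. The intervals are disjoint, and so are the sets $J_I$. By Cauchy–Schwarz,
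$$\mathbb E\Bigl|\sum_I\Bigl(\sum_{a\in I}X_a\Bigr)\Bigl(\sum_{b\in J_I}Y_b\Bigr)\Bigr|\le\sum_I\sqrt{|I|\,|J_I|}\le\sqrt{N_1N_2}.$$
Summing over the lengths proves (8).

**Step 4 (the largest coordinates).** We show that
$$\sup_z\bigl|\Pr[Z_H^\circ\le z]-\Pr[Z_H^*\le z]\bigr|=O(q^m\log C).\tag{9}$$
Let $\epsilon\in\{\pm1\}^H$ be uniform and independent of $\tau$. Write $y(B)=\sum_{j\in B}\epsilon_jx_j$ and $\chi_S=\prod_{j\in S}\epsilon_j\tau_j$. For $B\subseteq H$,
$$\mathbf 1\Bigl[\sum_{j\in B}\tau_jx_j\le z\Bigr]=\mathbb E_\epsilon\sum_{S\subseteq B}\chi_S\,\mathbf 1[y(B)\le z].$$
Average over $\tau$ and the collision set $B$. The terms with $S=\emptyset$ give $\Pr[Z^*_H\le z]$, and those with $0<|S|<2m$ vanish. The difference of probabilities in (9) therefore equals
$$\mathbb E\sum_{\substack{S\subseteq B\subseteq H\\|S|\ge2m}}q^{|B|}(1-q)^{|H|-|B|}\chi_S\,\mathbf 1[y(B)\le z].$$

Write $S=U\sqcup U'\sqcup T$ with $|U|=|U'|=m$, and $B=S\sqcup T'$. The number of such representations of $(S,B)$ is at least one and depends only on $|T|$. After dividing by it, each representation has a weight at most $q^{2m+|T|+|T'|}$ that does not depend on $U,U'$. As $|\chi_T|=1$, the absolute difference is at most
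$$\sum_{T,T'}q^{2m+|T|+|T'|}\;\mathbb E\Bigl|\sum_{U,U'}\chi_U\chi_{U'}\mathbf 1\bigl[y(U)\le z-y(T\cup T')-y(U')\bigr]\Bigr|.\tag{10}$$
The inner sum runs over disjoint $m$-subsets $U,U'$ of $H\setminus(T\cup T')$.

Color the elements of this set red or blue, independently and uniformly. The inner sum equals $4^m$ times the expectation of the same sum restricted to red $U$ and blue $U'$. Under that restriction, disjointness is automatic.

Fix $\epsilon$ and the coloring. The $\chi_U$ are orthonormal, because the symmetric difference of two distinct $m$-sets has between $1$ and $2m$ elements. The same holds for the $\chi_{U'}$. Each family has at most $C^m/m!$ members, and the sum is zero if either is empty. By (8), the expectation in (10) is at most $4^m(1+m\log_2C)\,C^m/m!$.

Finally, $\sum_{T,T'}q^{|T|+|T'|}=(1+2q)^{|H|}\le e^2$. So (10) is at most $e^2\,4^m(1+m\log_2C)\,q^m/m!$. Since $m4^m/m!$ is bounded, this proves (9).

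**Step 5 (conclusion).** Condition on $Z^*_{\bar H}$ and integrate by parts. Equation (9) gives
$$|\mathbb EF(Z'/\gamma)-\mathbb EF(Z^*/\gamma)|\le\|F'\|_1\cdot O(q^m\log C).$$
Adding (7) and using $q\le p$ proves Lemma 4. ∎
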